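# Major-Minor Mean Field Control at Rate $1/\sqrt N$ Beyond Finite State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative control of many agents is commonly approximated by mean field control. On state spaces of dimension $D\ge3$, however, the general discrete-time error bounds decay only like $N^{-1/D}$ in the number $N$ of agents. For the Major-Minor Mean Field Control (M3FC) model of Cui et al., the rate $\mathcal O(1/\sqrt N)$ is known for finite state spaces and Lipschitz policies. We prove this rate at every finite horizon, in every finite dimension and over all joint, history-dependent policies, provided that agents interact through test functions with entropy exponent below two. This covers McKean–Vlasov interactions with Lipschitz kernels, and needs no convexity, differentiability or noise. Under Gaussian noise, the result extends to the discounted infinite horizon. Lower bounds show that the entropy threshold is sharp, and that without a further condition such as noise, the discounted error can be $N^{-1/D+o(1)}$ even for rewards linear in the mean field.

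## 1 Introduction

Multi-agent reinforcement learning (MARL) with many similar agents becomes tractable when the population is replaced by its distribution, the mean field (MF). This reduction is useful if its error decays quickly with the number of agents. We study the error for systems that also contain a major agent.

**Mean field control with major agents.** Mean field control (MFC) turns a cooperative $N$-agent problem into one Markov decision process (MDP) on probability measures. On finite spaces, errors of order $1/\sqrt N$ are known (Gu et al., 2021). Cui et al. (2024) added a major agent. Their Theorem 2 gives propagation of chaos on compact spaces, uniformly over equi-Lipschitz policies, with rate $\mathcal O(1/\sqrt N)$ if the minor state space is finite. Their Corollary 1 deduces near optimality within that policy class. They ask whether the rate extends to non-finite spaces, and whether optimality extends to heterogeneous and joint policies.

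**Limitations of existing rates.** Without a major agent, joint policies have been treated by Motte and Pham (2023) and by Laurière and Talbi (2026). Both measure the sampling error in the Wasserstein distance, which costs $N^{-1/D}$; see Table 1. For uncontrolled particles interacting through a Lipschitz kernel, the classical rate is instead $1/\sqrt N$ in every dimension (Sznitman, 1991). That argument compares the particles with independent copies. It does not apply to a central controller, who sees the whole sample and can adapt every action to its fluctuations.

*Table 1: Approximation results for discrete-time MFC. "Joint" means comparison with fully centralized policies. "Rate" is the bound obtained for Lipschitz kernel interactions in dimension $D\ge3$ ($^+$: at finite horizons, or discounted with Gaussian noise and $\gamma L<1$).*

| Ref. | joint | non-finite | major agent | rate |
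|---|:-:|:-:|:-:|:-:|
| Bäuerle (2023) | ✓ | ✓ | ✗ | none |
| Motte and Pham (2023) | ✓ | ✓ | ✗ | $N^{-1/D}$ at best |
| Cui et al. (2024) | ✗ | ✓ | ✓ | none |
| Laurière and Talbi (2026) | ✓ | ✓ | ✗ | $N^{-1/D}$ |
| this work | ✓ | ✓ | ✓ | $N^{-1/2}$ ($^+$) |

**Contribution.** We replace the Wasserstein distance by weaker distances, generated by backward induction from the functions through which agents interact. We obtain (i) propagation of chaos and near optimality at rate $\mathcal O(1/\sqrt N)$ over all joint policies, without logarithmic factors or regularity of the optimal policy; (ii) the exact worst-case order under the Lipschitz assumption of Cui et al. alone, which shows that $1/\sqrt N$ requires a restriction on the interaction; and (iii) a model with error $\mathcal O(1/\sqrt N)$ at every finite horizon whose discounted error suffers from the full curse of dimensionality.

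## 2 Major-Minor Mean Field Control

We recall the M3FC model, with a larger class of policies, and then state the upper bounds.

*Notation: The minor and major state and action spaces $\mathcal X,\mathcal U,\mathcal X^0,\mathcal U^0$ are compact metric spaces, scaled so that $\operatorname{diam}\mathcal X\le1$. Products carry the sum metric. We write $\mu(f)=\int f\,\mathrm d\mu$, and $\|\cdot\|$ is the supremum norm, which metrizes all function classes. Fix $x_*\in\mathcal X$ and let $\mathrm{Lip}$ be the compact set of $1$-Lipschitz functions on $\mathcal X$ vanishing at $x_*$. For $\mathcal A\subseteq\mathrm{Lip}$, let $\operatorname{aco}\mathcal A$ be the closed convex hull of $\mathcal A\cup-\mathcal A$, and let*
$$d_{\mathcal A}(\mu,\nu)=\sup_{f\in\mathcal A}|\mu(f)-\nu(f)|\le d_{\mathrm{Lip}}(\mu,\nu)=W_1(\mu,\nu).$$
*Let $\mathcal N(A,\varepsilon)$ be the least size of an $\varepsilon$-net of a pseudometric space $A$. We say that $A$ has **dimension at most $D$** if $\mathcal N(A,\varepsilon)\le C\varepsilon^{-D}$ for $\varepsilon\in(0,1]$. It is **subcritical** if $\log\mathcal N(A,\varepsilon)\le C\varepsilon^{-a}$ for some $a<2$ and all $\varepsilon\in(0,1]$. We use $0\in\mathbb N$ and $\infty\pm1=\infty$.*

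### 2.1 Finite-Agent System

There are $N$ minor agents with states $x_t^{i,N}$ and actions $u_t^{i,N}$, and a major agent with index $0$. The initial states are independent, with $x_0^{i,N}\sim\mu_0$ and $x_0^{0,N}\sim\mu^0_0$. Put
$$\mu_t^N=\frac1N\sum_{i=1}^N\delta_{x_t^{i,N}},\qquad s_t^N=(x_t^{0,N},\mu_t^N),\qquad z_t^N=(x_t^{0,N},u_t^{0,N},\mu_t^N).$$
Given the past and the current actions, the next states are independent, with
$$x_{t+1}^{i,N}\sim p(\cdot\mid x_t^{i,N},u_t^{i,N},z_t^N),\qquad x_{t+1}^{0,N}\sim p^0(\cdot\mid z_t^N).\tag{1}$$

A **joint policy** $\sigma$ selects all $N+1$ actions measurably from the entire history, and may use randomization and memory. For a horizon $\tau\in\mathbb N\cup\{\infty\}$, define
$$J_\tau^N(\sigma)=\mathbb E\sum_{t=0}^\tau\gamma^tr(z_t^N),\qquad J_\tau^{N*}=\sup_\sigma J_\tau^N(\sigma),\qquad \Gamma_\tau=\sum_{t=0}^\tau\gamma^t.$$
Here $\gamma\in(0,1]$, and $\gamma<1$ if $\tau=\infty$.

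Let $\mathcal H(\mu)$ be the set of laws on $\mathcal X\times\mathcal U$ with first marginal $\mu$. A joint policy is **shared** if it first selects $u_t^{0,N}$ and some $h\in\mathcal H(\mu_t^N)$, after which the minor agents independently sample their actions from the decision rule $h(\mathrm du\mid x_t^{i,N})$.

### 2.2 Mean Field Control Limit

For any $h\in\mathcal P(\mathcal X\times\mathcal U)$, let $T(z,h)=\int p(\cdot\mid x,u,z)\,h(\mathrm dx,\mathrm du)$. The M3FC MDP has states $s_t=(x_t^0,\mu_t)$ and actions $(h_t,u_t^0)\in\mathcal H(\mu_t)\times\mathcal U^0$. It starts from $\mu_0$ and $x_0^0\sim\mu_0^0$. With $z_t=(x_t^0,u_t^0,\mu_t)$, it evolves by
$$\mu_{t+1}=T(z_t,h_t),\qquad x_{t+1}^0\sim p^0(\cdot\mid z_t).\tag{2}$$
M3FC policies may also use randomization and memory. The supremum of $\mathbb E\sum_{t=0}^\tau\gamma^tr(z_t)$ over them is $J_\tau^*$.

**Assumption 1.** *For some nonempty $\mathcal F\subseteq\mathrm{Lip}$, the maps $p,p^0,r$ are Lipschitz when their MF argument carries $d_{\mathcal F}$ and the values of the kernels carry $W_1$.*

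For $\mathcal F=\mathrm{Lip}$, this is Assumption 1 of Cui et al. (2024). Let $L_x$ be a Lipschitz constant of $p$ in $x$, and let $L_p,L_{p^0},L_r$ be Lipschitz constants of $p,p^0,r$ in $(x^0,\mu)$. Put $L=L_x+L_p+L_{p^0}$ and fix $R\ge\max r-\min r$.

**Assumption 2.** *The space $\mathcal X$ has finite dimension, and $\mathcal F,\mathcal X^0,\mathcal U^0$ are subcritical.*

**Remark 1.** Suppose that all four spaces have finite dimension. Suppose also that $p,p^0,r$ are Lipschitz functions of states, actions and finitely many integrals $\int K(w,y)\,\mu(\mathrm dy)$, where $K$ is Lipschitz and $w$ collects states and actions. Then both assumptions hold. Indeed, after centring and scaling, $\mathcal F$ consists of the functions $K(w,\cdot)$, and so has finite dimension. This covers moments, population averages of Lipschitz rewards and McKean–Vlasov interactions. Another subcritical choice of $\mathcal F$ is a ball in $C^\beta([0,1]^D)$ with $\beta\ge1$ and $\beta>D/2$.

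The next assumption is used only for bounds that are uniform in the horizon. It holds, for example, for clipped Gaussian motion.

**Assumption 3.** *The measure $p(\cdot\mid x,u,z)$ is the law of $\Lambda(b(x,u,z)+\xi)$, where $\xi$ is a nondegenerate Gaussian vector in $\mathbb R^n$, $b$ is bounded, and $\Lambda\colon\mathbb R^n\to\mathcal X$ is Borel.*

### 2.3 Dynamic Programming

Two MFs that agree on $\mathcal F$ may still have different values, since they may be steered to different futures. We therefore enlarge $\mathcal F$ using the Bellman operator of a single minor agent,
$$B_zg(x)=\max_{u\in\mathcal U}\int g(y)\,p(\mathrm dy\mid x,u,z).$$
For $g\in\mathrm{Lip}$, the function $B_zg$ is $L_x$-Lipschitz. Thus $\bar B_zg=(B_zg-B_zg(x_*))/L_x$ belongs to $\mathrm{Lip}$, where we set $\bar B_zg=0$ if $L_x=0$. With $z$ ranging over all its values, define
$$\mathcal G_0=\operatorname{aco}\mathcal F,\qquad \mathcal G_{k+1}=\operatorname{aco}\Big(\mathcal G_k\cup\bigcup_z\bar B_z\mathcal G_k\Big),\qquad \mathcal G_\infty=\overline{\bigcup_{k}\mathcal G_k}.\tag{3}$$
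Write $d_k=d_{\mathcal G_k}$, so that $d_{\mathcal F}=d_0\le d_1\le\dots\le d_\infty\le W_1$. For $s=(x^0,\mu)$ and $s'=(y^0,\nu)$, put
$$\Delta_k(s,s')=d(x^0,y^0)+d_k(\mu,\nu),\qquad \omega_k(\delta)=\sum_{t=0}^k\gamma^t\min\{R,L_rL^t\delta\}.$$

The value functions are given by $V_{-1}=0$ and $V_k(s)=\max_{(h,u^0)\in\mathcal H(\mu)\times\mathcal U^0}Q_k(s,h,u^0)$, where
$$Q_k(s,h,u^0)=r(z)+\gamma\int V_{k-1}(y^0,T(z,h))\,p^0(\mathrm dy^0\mid z).$$
For $\gamma<1$, let $V_\infty=\lim_kV_k$.

**Theorem 1.** *Under Assumption 1, for all $k\in\mathbb N\cup\{\infty\}$,*
$$|V_k(s)-V_k(s')|\le\omega_k(\Delta_k(s,s')).$$
*Borel maximizers of $Q_k$ exist. Playing a maximizer of $Q_{\tau-t}$ at each time $t$ is optimal for (2), and $J_\tau^*=\mathbb EV_\tau(s_0)$.*

Evaluating any such maximizers at $s_t^N$ defines a shared policy of the finite system, denoted by $\sigma^*$. It may be discontinuous.

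### 2.4 Finite Agent Convergence

The approximation error is governed by the sampling error in $d_k$,
$$\rho_k(N)=\sup\ \mathbb E\,d_k\Big(\frac1N\sum_{i=1}^N\delta_{Y_i},\ \frac1N\sum_{i=1}^N\mathcal L(Y_i)\Big),$$
where the supremum is over independent $\mathcal X$-valued $Y_1,\dots,Y_N$. Let also $M_N=\max_{\lambda\in\mathcal P(\mathcal X)}\mathbb EW_1(\lambda^N,\lambda)$, where $\lambda^N$ is the empirical measure of $N$ independent samples from $\lambda$. One always has $M_N\to0$, and $M_N=\mathcal O(N^{-1/D})$ in dimension at most $D$ for $D>2$ (Boissard and Le Gouic, 2014).

Our main result is **propagation of chaos** for arbitrary policies.

**Theorem 2.** *Let Assumption 1 hold and fix $\tau\in\mathbb N\cup\{\infty\}$. For every joint policy there is an M3FC policy, and for every M3FC policy there is a shared policy, such that (1) and (2) can be coupled with $u_t^{0,N}=u_t^0$ and*
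$$\mathbb E\big[d(x_t^{0,N},x_t^0)+d_{\mathcal F}(\mu_t^N,\mu_t)\big]\le\rho_\tau(N)\sum_{j=0}^tL^j\tag{4}$$
*for all finite $t\le\tau$. Moreover:*

1. *$\rho_\tau(N)\le4M_N$.*
2. *Under Assumption 2, $\rho_\tau(N)\le C_\tau/\sqrt N$ for every finite $\tau$.*
3. *Under Assumptions 2 and 3, $\rho_\infty(N)\le C/\sqrt N$.*

*The constant $C_\tau$ depends only on $\tau$, the Lipschitz constants and the covering bounds in Assumption 2.*

For Lipschitz policies, the same policy can be used in both systems. This gives Theorem 2 of Cui et al. (2024) with the rate they asked for.

**Corollary 1.** *Consider Markov policies $\pi_t(\mathrm du\mid x,x^0,\mu)$, $\pi_t^0(\mathrm du^0\mid x^0,\mu)$ and functions $f(z)$ that have a common Lipschitz constant when $\mu$ carries $d_{\mathcal F}$. Apply $(\pi,\pi^0)$ in both systems, with $h_t=\mu_t\otimes\pi_t$ in (2). Under Assumptions 1 and 2, for every $t$,*
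$$\sup_{f,\pi,\pi^0}\big|\mathbb E[f(z_t^N)-f(z_t)]\big|=\mathcal O(1/\sqrt N).$$
*Under Assumption 1 alone, the bound is $\mathcal O(M_N)$.*

Finite $\mathcal X$ is a special case, since then $M_N=\mathcal O(1/\sqrt N)$. We also obtain **near optimality** among all joint policies.

**Corollary 2.** *Under Assumption 1, every $\sigma^*$ satisfies*
$$|J_\tau^{N*}-J_\tau^*|\le\Gamma_\tau\,\omega_\tau(\rho_\tau(N)),\qquad J_\tau^{N*}-J_\tau^N(\sigma^*)\le2\Gamma_\tau\,\omega_\tau(\rho_\tau(N)).$$
*Both errors are thus $\mathcal O(\omega_\tau(M_N))$. They are $\mathcal O(1/\sqrt N)$ for finite $\tau$ under Assumption 2, and $\mathcal O(\omega_\infty(1/\sqrt N))$ for $\tau=\infty$ under Assumptions 2 and 3.*

**Remark 2.** Let $R,L_r>0$. Summing the geometric series shows that, as $\delta\to0$,
$$\omega_\infty(\delta)\asymp\begin{cases}\delta,&\gamma L<1,\\ \delta\log(1/\delta),&\gamma L=1,\\ \delta^{\log(1/\gamma)/\log L},&\gamma L>1.\end{cases}$$
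In particular, the discounted rate under Assumptions 1–3 is $\mathcal O(1/\sqrt N)$ when $\gamma L<1$.

## 3 Major-Minor Mean Field Lower Bounds

We now show that neither Assumption 2 nor Assumption 3 can simply be dropped.

### 3.1 General Lipschitz Interactions

Under Assumption 1 alone, Corollary 2 has the correct worst-case order on every state space.

**Theorem 3.** *Let $\operatorname{diam}\mathcal X=1$, $L>0$ and $1\le\tau\le\infty$, and let $N$ satisfy $M_N\le1/96$. There are two models on $\mathcal X$ satisfying Assumption 1 with $\mathcal F=\mathrm{Lip}$, the given $L$, and $L_r=R=1$, for which respectively*
$$J_\tau^*-J_\tau^{N*}\ge\frac{\omega_\tau(M_N)}{24}\qquad\text{and}\qquad J_\tau^{N*}-J_\tau^N(\sigma^*)\ge\frac{\gamma\,\omega_{\tau-1}(M_N)}{100}\ \text{ for every }\sigma^*.$$

On a square, $\log\mathcal N(\mathrm{Lip},\varepsilon)=\mathcal O(\varepsilon^{-2})$, while $M_N\ge c\sqrt{\log N/N}$ (Ajtai et al., 1984). Hence the condition $a<2$ on $\mathcal F$ cannot be relaxed to $a\le2$. On a two-point space, the first model satisfies Assumptions 2 and 3, so all three regimes of Remark 2 occur under those assumptions.

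### 3.2 Infinite Horizon

One might expect a sufficiently small discount factor to make Assumption 3 unnecessary. This fails even for very simple interactions.

**Theorem 4.** *For every $D>2$, there is a single model satisfying Assumptions 1 and 2 with $L=3$ and the following properties. All four spaces have dimension at most $D$, the kernels do not depend on the MF, and the reward is linear in the MF. For every $\gamma\in(0,1)$,*
$$J_\infty^{N*}-J_\infty^*\ge N^{-1/D-o(1)}\qquad\text{as }N\to\infty.$$

For $\gamma<1/3$, Corollary 2 gives the matching upper bound $\mathcal O(N^{-1/D})$. The gap in the proof appears at a horizon of order $o(\log N)$. By Corollary 2, the constants $C_\tau$ of this model therefore admit no exponential bound in $\tau$.

## 4 Conclusion and Discussion

We have answered both questions of Cui et al. (2024). Optimal M3FC policies are near-optimal among all joint policies. The rate $\mathcal O(1/\sqrt N)$ is false on general non-finite spaces, but it holds in every finite dimension and at every finite horizon for subcritical interactions.

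Only the exponent of $N$ is independent of the dimension; the constants are not. Rewards given by a Wasserstein distance in dimension two or more are covered only by the bound in $M_N$. We have not treated the policy gradient theorem of Cui et al., and the optimal growth of $C_\tau$ remains open.

## A Related Work

The closest discrete-time results are those of Motte and Pham (2023), their non-exchangeable extension by Mekkaoui and Pham (2026), and Laurière and Talbi (2026). These works allow interaction through actions, and the last allows unbounded states. The comparison of Bellman operators behind Corollary 2, and the form of the exponent in Remark 2, come from Motte and Pham. Their guarantee for independently sampled actions assumes a Lipschitz policy. Conditioning so that the next states are independent but not identically distributed is also used by Cui et al. and by Laurière and Talbi. Our bounds in $M_N$ adapt these ideas to a major agent. The main new results are parts 2 and 3 of Theorem 2, their corollaries, and Theorem 4.

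Qualitative optimality of symmetric policies is studied by Sanjari et al. (2024). Bayraktar and Kara (2026) obtain $1/\sqrt N$ against decentralized policies with scalar actions. In continuous time, Munoz (2026) determines the optimal rates for $W_1$-Lipschitz costs, by constructing a limiting flow that shadows a given particle control. Our coupling plays the same role. Dimension-independent exponents are known in continuous time under convexity (Jackson and Lacker, 2025), or for nondegenerate diffusions with data whose required smoothness grows with the dimension (Daudin et al., 2024). Han et al. (2021) use distances of the form $d_{\mathcal F}$ to obtain dimension-free rates for particle systems and mean field games.

The recursion (3) resembles the construction of bisimulation metrics (Ferns et al., 2004). Lemma D.1 uses Maurey's sampling method, in the multiscale and stratified forms developed by Ball and Pajor (1990), Makovoz (1996) and Carl et al. (1999). In a general Banach space, convex hulls do not preserve subcriticality. The lemma shows that they do for Lipschitz functions on a finite-dimensional space, which allows us to iterate. The model in Theorem 4 is adapted from the sum-check protocol of Lund et al. (1992).

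## B Proof of Theorem 1

We use three standard measurability facts.

- A continuous function on a closed subset of a product of two compact metric spaces has a Borel maximizer over the nonempty sections (Bertsekas and Shreve, 1978, Proposition 7.33).
- Disintegrations $h(\mathrm du\mid x)$ can be chosen jointly Borel in $(h,x)$ (ibid., Proposition 7.27).
- Optimal couplings can be chosen measurably in their marginals (Villani, 2009, Corollary 5.22).

Note also that $T$ is jointly continuous, since $\int g\,\mathrm dp(\cdot\mid x,u,z)$ is Lipschitz in $(x,u,z)$ uniformly over $g\in\mathrm{Lip}$. The following lemma, proved in Appendix C, transfers an action from one state to another.

**Lemma B.1.** *Let Assumption 1 hold and $k\in\mathbb N\cup\{\infty\}$. Given $s=(x^0,\mu)$, $s'=(y^0,\nu)$, $u^0\in\mathcal U^0$ and $h\in\mathcal H(\mu)$, put $z=(x^0,u^0,\mu)$ and $z'=(y^0,u^0,\nu)$. There is $h'\in\mathcal H(\nu)$, Borel in $(s,s',u^0,h)$, such that*
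$$W_1\big(p^0(\cdot\mid z),p^0(\cdot\mid z')\big)+d_k\big(T(z,h),T(z',h')\big)\le L\,\Delta_{k+1}(s,s').$$

We prove the theorem by induction. For $k=0$, the bound follows from $V_0=\max_{u^0}r$.

Suppose it holds for $k$. Then $V_k$ and $Q_{k+1}$ are continuous, so Borel maximizers of $Q_{k+1}$ exist. Let $(h,u^0)$ be a maximizer at $s$, and play $(h',u^0)$ from Lemma B.1 at $s'$. Couple the next major states optimally and put $\delta=\Delta_{k+1}(s,s')$. Since $\omega_k$ is concave and nondecreasing, Jensen's inequality gives
$$V_{k+1}(s)-V_{k+1}(s')\le\min\{R,L_r\delta\}+\gamma\,\omega_k(L\delta)=\omega_{k+1}(\delta).$$
Exchanging $s$ and $s'$ completes the induction.

For $\gamma<1$, the Bellman operator is a contraction. Thus $V_k\to V_\infty$ uniformly and $V_\infty=\max Q_\infty$. The bound passes to the limit because $\omega_k(\Delta_k)\le\omega_\infty(\Delta_\infty)$.

Finally, under any policy, the conditional expectation of $r(z_t)+\gamma V_{\tau-t-1}(s_{t+1})$ is at most $V_{\tau-t}(s_t)$, with equality for maximizers. Multiplying by $\gamma^t$ and summing proves optimality. ∎

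## C Proof of Lemma B.1

The sets $\mathcal H(\nu)$ and $\mathcal G_k$ are compact and convex, and $\mathcal G_k$ is symmetric. The map $(h',g)\mapsto T(z,h)(g)-T(z,h')(g)$ is continuous and affine in each variable. A Borel choice of maximizing actions shows that
$$\max_{h'\in\mathcal H(\nu)}T(z,h')(g)=\nu(B_zg).$$
Likewise, $T(z,h)(g)\le\mu(B_zg)$. The minimax theorem therefore yields
$$\begin{aligned}\min_{h'\in\mathcal H(\nu)}d_k\big(T(z,h),T(z,h')\big)&=\max_{g\in\mathcal G_k}\big[T(z,h)(g)-\nu(B_zg)\big]\\&\le\max_{g\in\mathcal G_k}\big[\mu(B_zg)-\nu(B_zg)\big]\le L_x\,d_{k+1}(\mu,\nu).\end{aligned}$$
The last step uses $\bar B_z\mathcal G_k\subseteq\mathcal G_{k+1}$. For $k=\infty$, this inclusion follows from the continuity of $\bar B_z$.

For every $h'$, Assumption 1 and $d_k\le W_1$ give
$$d_k\big(T(z,h'),T(z',h')\big)\le L_p\Delta_0(s,s'),\qquad W_1\big(p^0(\cdot\mid z),p^0(\cdot\mid z')\big)\le L_{p^0}\Delta_0(s,s').$$
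Adding the three bounds shows that a suitable $h'$ exists. A Borel minimizer of $h'\mapsto d_k(T(z,h),T(z',h'))$ over $\mathcal H(\nu)$ then has the required properties. ∎

## D Proof of Theorem 2

**One step of the finite system.** For a general joint policy, let $h_t^N\in\mathcal H(\mu_t^N)$ be the empirical state-action distribution. Let $\mathbb E_t$ condition on everything up to and including the actions at time $t$. For a shared policy, let $h_t^N$ instead be the selected element of $\mathcal H(\mu_t^N)$, and let $\mathbb E_t$ condition on everything before the minor actions are sampled.

In both cases, the next states are conditionally independent, and the conditional laws of the minor states have average $T(z_t^N,h_t^N)$. Hence
$$\mathbb E_t\,d_k\big(\mu_{t+1}^N,T(z_t^N,h_t^N)\big)\le\rho_k(N).\tag{5}$$

**The coupling.** Start with $x_0^{0,N}=x_0^0$. At time $t<\tau$, the system whose policy is given selects its action. The other system copies the major action and obtains its state-action distribution from Lemma B.1 with $k=\tau-t-1$. If the other system is the finite one, it implements this distribution as a shared policy. At time $\tau$, only the major action matters, and it is copied.

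Draw the two next major states from an optimal coupling, independently of the minor agents. Given the joint past, each system has its prescribed transition law. The construction therefore defines an admissible policy for the second system, which keeps the first in its memory and updates it by sampling from the conditional law given its own next state.

By Lemma B.1 and (5), the numbers $e_t=\mathbb E\Delta_{\tau-t}(s_t^N,s_t)$ satisfy
$$e_0\le\rho_\tau(N),\qquad e_{t+1}\le Le_t+\rho_\tau(N).$$
Since $\Delta_0\le\Delta_{\tau-t}$, this proves (4).

**Part 1.** For a signed measure $\zeta$, let $|\zeta|_*=\sup_{f\in\mathrm{Lip}}|\zeta(f)|$. Let $Y_i,Y_i'\sim\nu_i$ be independent, and put $\zeta_i=\delta_{Y_i}-\delta_{Y_i'}$. By Jensen's inequality,
$$\mathbb E\Big|\sum_i(\delta_{Y_i}-\nu_i)\Big|_*\le\mathbb E\Big|\sum_i\zeta_i\Big|_*.$$
Independently, draw i.i.d. uniform indices $I_1,\dots,I_N\in\{1,\dots,N\}$. Given these, draw independent $Z_j,Z_j'\sim\nu_{I_j}$. Each of the sequences $(Z_j)$ and $(Z_j')$ is i.i.d. with law $\frac1N\sum_i\nu_i$. Thus
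$$2NM_N\ge\mathbb E\Big|\sum_j(\delta_{Z_j}-\delta_{Z_j'})\Big|_*\ge\mathbb E\Big|\sum_i\mathbf 1_{i\in\{I_1,\dots,I_N\}}\zeta_i\Big|_*\ge(1-e^{-1})\,\mathbb E\Big|\sum_i\zeta_i\Big|_*.$$
The second inequality keeps only the first occurrence of each index; the discarded terms are conditionally independent and centred. The third is Jensen's inequality over the indices. As $2/(1-e^{-1})<4$, part 1 follows.

**Part 2.** Let $\mathcal A$ be a class of Borel functions bounded by $\delta\le1$, with $\log\mathcal N(\mathcal A,\varepsilon)\le C\varepsilon^{-a}$ for some $0<a<2$. For independent $Y_i$, Hoeffding's inequality and Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) give
$$\mathbb E\sup_{f\in\mathcal A}\Big|\frac1n\sum_{i=1}^n\big(f(Y_i)-\mathbb Ef(Y_i)\big)\Big|\le\frac{C_0}{\sqrt n}\int_0^\delta\sqrt{\log(2\mathcal N(\mathcal A,\varepsilon))}\,\mathrm d\varepsilon\le\frac{C'\delta^{1-a/2}}{\sqrt n}.\tag{6}$$
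Here $C_0$ is universal and $C'$ depends only on $C$ and $a$. It thus suffices to show that $\mathcal G_k$ is subcritical for each finite $k$.

Subcriticality passes to subsets, closures, finite unions, finite products and Lipschitz images. The remaining operations are covered by the next lemma, proved in Appendix E.

**Lemma D.1.** *If $\mathcal X$ has finite dimension and $\mathcal A\subseteq\mathrm{Lip}$ is subcritical, then $\operatorname{aco}\mathcal A$ and $(\mathcal P(\mathcal X),d_{\mathcal A})$ are subcritical. Their covering bounds depend only on those of $\mathcal X$ and $\mathcal A$.*

By the lemma, $\mathcal G_0$ and $\mathcal Z=\mathcal X^0\times\mathcal U^0\times(\mathcal P(\mathcal X),d_{\mathcal F})$ are subcritical. For $g,g'\in\mathrm{Lip}$,
$$\|B_zg-B_{z'}g'\|\le\|g-g'\|+\sup_{x,u}W_1\big(p(\cdot\mid x,u,z),p(\cdot\mid x,u,z')\big).\tag{7}$$
Hence $(z,g)\mapsto\bar B_zg$ is Lipschitz on $\mathcal Z\times\mathrm{Lip}$. If $\mathcal G_k$ is subcritical, then so is $\mathcal G_k\cup\bigcup_z\bar B_z\mathcal G_k$, and by Lemma D.1 so is $\mathcal G_{k+1}$. Induction and (6) prove part 2, with the stated dependence of $C_\tau$.

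**Part 3.** For $g\in\mathrm{Lip}$, define $\tilde g(v)=\mathbb Eg(\Lambda(v+\xi))$ on a cube in $\mathbb R^n$ containing the range of $b$. Since $\|g\|\le1$, each derivative of $\tilde g$ is bounded by the $L^1$ norm of the corresponding derivative of the Gaussian density. The functions $\tilde g$ therefore lie in a fixed ball of $C^n$ on the cube. Such a ball has $\log\mathcal N=\mathcal O(1/\varepsilon)$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

As $B_zg(x)=\max_u\tilde g(b(x,u,z))$, inequality (7) holds with $\|\tilde g-\tilde g'\|$ in place of $\|g-g'\|$. Thus $\mathcal A=\mathcal F\cup\bigcup_z\bar B_z\mathrm{Lip}$ is subcritical. By (3), $\mathcal G_\infty\subseteq\operatorname{aco}\mathcal A$, so $d_\infty\le d_{\mathcal A}$. Now apply (6) to $\mathcal A$. ∎

## E Proof of Lemma D.1

We may assume that $\mathcal A=-\mathcal A$, that its entropy exponent is $a\in(0,2)$, and that $\mathcal X$ has dimension at most $D$ with $D\ge2$. Constants hidden in $\lesssim$ depend only on these covering bounds. Fix $\varepsilon\le1/2$ and set
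$$\ell=\log(e/\varepsilon),\qquad\delta=\varepsilon^{2/(D+2-a)}\in(\varepsilon,1).$$
This choice gives
$$\varepsilon^{-2}\delta^{2-a}=\delta^{-D}=\varepsilon^{-a'},\qquad a'=\frac{2D}{D+2-a}<2.\tag{8}$$
We will cover both spaces by $\exp(\mathcal O(\ell^3\varepsilon^{-a'}))$ sets of diameter $\mathcal O(\varepsilon)$. This proves subcriticality with any exponent in $(a',2)$.

Let $\mathcal E$ be an $\varepsilon$-net of $\mathcal X$ with $\log|\mathcal E|\lesssim\ell$. Let $\phi$ be a Borel nearest-point map onto a $\delta$-net with $m\lesssim\delta^{-D}$ points. Split each $f\in\mathrm{Lip}$ into a coarse part and a remainder,
$$f=f\circ\phi+f^\circ,\qquad\|f^\circ\|\le\delta.$$
The map $f\mapsto f^\circ$ is linear and $2$-Lipschitz. Hence $\mathcal A^\circ=\{f^\circ:f\in\mathcal A\}$ satisfies $\log\mathcal N(\mathcal A^\circ,\eta)\lesssim\eta^{-a}$.

**The convex hull.** Let $g\in\operatorname{conv}\mathcal A$. Its coarse part is determined by a vector in $[-1,1]^m$, so it is within $\varepsilon$ of one of $\exp(\mathcal O(m\ell))$ functions.

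For the remainder, put $\delta_j=2^{-j}\delta$, and let $j_*$ be the first index with $\delta_{j_*}\le\varepsilon$. Then $1\le j_*\lesssim\ell$. Let $\mathcal B_0=\{0\}$, and for $1\le j\le j_*$ let $\mathcal B_j$ be a minimal $\delta_j$-net of $\mathcal A^\circ$. Define
$$\mathcal D_j=\{v-v':v\in\mathcal B_j,\ v'\in\mathcal B_{j-1},\ \|v-v'\|\le3\delta_j\},\qquad\log|\mathcal D_j|\lesssim\delta_j^{-a}.$$
By telescoping, each element of $\mathcal A^\circ$ is within $\varepsilon$ of $\mathcal D_1+\dots+\mathcal D_{j_*}$. Taking convex combinations, $g^\circ$ is within $\varepsilon$ of a sum $\sum_jg_j$ with $g_j\in\operatorname{conv}\mathcal D_j$.

Write $g_j$ as the mean of a random element of $\mathcal D_j$, and average
$$n_j=\big\lceil18\,(j_*\delta_j/\varepsilon)^2\log(4|\mathcal E|)\big\rceil\lesssim\ell^3\delta_j^2\varepsilon^{-2}$$
independent copies; the last bound uses $\delta_j>\varepsilon/2$. By Hoeffding's inequality, the error at a given point exceeds $\varepsilon/j_*$ with probability at most $1/(2|\mathcal E|)$. Some average of $n_j$ elements of $\mathcal D_j$ is therefore within $\varepsilon/j_*$ of $g_j$ on all of $\mathcal E$. The logarithm of the number of possible sums of such averages is at most
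$$\sum_jn_j\log|\mathcal D_j|\lesssim\ell^3\varepsilon^{-2}\sum_j\delta_j^{2-a}\lesssim\ell^3\varepsilon^{-2}\delta^{2-a}.$$

By (8), every $g\in\operatorname{conv}\mathcal A$ is thus within $3\varepsilon$ on $\mathcal E$ of one of $\exp(\mathcal O(\ell^3\varepsilon^{-a'}))$ functions. Two elements with the same approximant are $1$-Lipschitz and differ by at most $6\varepsilon$ on $\mathcal E$. They therefore differ by at most $8\varepsilon$ on $\mathcal X$. Taking closures gives the cover of $\operatorname{aco}\mathcal A$.

**The space of measures.** For $\mu\in\mathcal P(\mathcal X)$ and $f\in\mathcal A$, write $\mu(f)=(\phi_\#\mu)(f)+\mu(f^\circ)$. The probability vector $\phi_\#\mu$ is within $\varepsilon$ in $\ell_1$ of one of at most $(3/\varepsilon)^m$ vectors. Since $\|f\|\le1$, this determines the first term up to $\varepsilon$.

By (6) applied to $\mathcal A^\circ$, there is $n\lesssim\varepsilon^{-2}\delta^{2-a}$, independent of $\mu$, and there are points $y_1,\dots,y_n$ with
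$$\sup_{f\in\mathcal A}\Big|\mu(f^\circ)-\frac1n\sum_{i=1}^n\big(f(y_i)-f(\phi(y_i))\big)\Big|\le\varepsilon.$$
In each term $f(y_i)$, replace $y_i$ by a nearest point of $\mathcal E$, keeping $\phi(y_i)$ unchanged. This costs at most another $\varepsilon$. The functional $f\mapsto\mu(f)$ is therefore within $3\varepsilon$, uniformly on $\mathcal A$, of one of $(3/\varepsilon)^m(m|\mathcal E|)^n$ functionals. By (8), the logarithm of this number is $\mathcal O(\ell\varepsilon^{-a'})$. ∎

## F Proof of Corollary 1

Fix $t$ and absorb the policies into the kernels. The new model has singleton action spaces and major state $(j,x^0,u^0)$. Here $j\in\{0,\dots,2t+1\}$ is a clock with the discrete metric, and $u^0$ initially has an arbitrary fixed value. The clock advances by one per step, with the following transitions.

- At $j=2n$, the coordinate $u^0$ is redrawn from $\pi_n^0(\cdot\mid x^0,\mu)$. The minor states and $x^0$ stay fixed.
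- At $j=2n+1<2t+1$, minor states move by $\int p(\cdot\mid x,u,z)\,\pi_n(\mathrm du\mid x,x^0,\mu)$, and $x^0$ moves by $p^0(\cdot\mid z)$.
- At $j=2t+1$, everything stays fixed, including the clock.

For $g\in\mathrm{Lip}$, the function $\int g\,\mathrm dp$ is Lipschitz in $(x,u,z)$. Its integral against $\pi_n$ is therefore Lipschitz in $(x,z)$, uniformly in $g$ and $\pi$. Lipschitz continuity in the clock follows from boundedness of the spaces. The new model thus satisfies Assumption 1 with the same $\mathcal F$ and with constants independent of the policies. It inherits Assumption 2 when that holds.

Each of its two systems has only one policy. At step $2t+1$, their states without the clock have the laws of $z_t^N$ and $z_t$. Theorem 2 with $\tau=2t+1$ and the Lipschitz bound on $f$ give both claims. ∎

## G Proof of Corollary 2

Put $\eta=\omega_\tau(\rho_\tau(N))$. By Theorem 1, (5) and Jensen's inequality, for $t<\tau$,
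$$\Big|\mathbb E_t\big[r(z_t^N)+\gamma V_{\tau-t-1}(s_{t+1}^N)\big]-Q_{\tau-t}(s_t^N,h_t^N,u_t^{0,N})\Big|\le\gamma\eta.$$
At $t=\tau<\infty$, the left side is zero. We always have $Q_{\tau-t}\le V_{\tau-t}(s_t^N)$, with equality under $\sigma^*$. Multiplying by $\gamma^t$ and summing gives, for every joint policy $\sigma$,
$$J_\tau^N(\sigma)\le\mathbb EV_\tau(s_0^N)+(\Gamma_\tau-1)\eta,\qquad J_\tau^N(\sigma^*)\ge\mathbb EV_\tau(s_0^N)-(\Gamma_\tau-1)\eta.$$
For $\tau=\infty$, the remainder of the telescoping sum vanishes because $V_\infty$ is bounded. Theorem 1 also gives $|\mathbb EV_\tau(s_0^N)-J_\tau^*|\le\eta$, and the two stated inequalities follow.

The rates follow from Theorem 2. Indeed, $\omega_\tau(c\delta)\le c\,\omega_\tau(\delta)$ for $c\ge1$, and $\omega_\tau(\delta)=\mathcal O(\delta)$ for finite $\tau$. ∎

## H Proof of Theorem 3

The map $\lambda\mapsto\mathbb EW_1(\lambda^N,\lambda)$ is continuous, so some $\lambda$ attains $M_N$. Put $W=W_1(\lambda^N,\lambda)$. The uniform law on two points at distance one gives $M_N\ge1/\sqrt{8N}$, by Khintchine's inequality. Changing one sample changes $W$ by at most $1/N$, so the Efron–Stein inequality gives $\operatorname{Var}W\le1/(4N)\le2M_N^2$. The Paley–Zygmund and Markov inequalities now yield
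$$\mathbb P(W\ge M_N/2)\ge\tfrac1{12},\qquad\mathbb P(M_N/2\le W\le1/4)\ge\tfrac1{12}-4M_N\ge\tfrac1{24}.\tag{9}$$

In both models, $\mathcal U$ is a singleton, $\mathcal X^0=[0,1]$ and $x_0^0=0$. For a $1$-Lipschitz function $w\colon\mathcal P(\mathcal X)\to[0,1]$, set
$$y_t=\min\{1,x_t^0+w(\mu_t)\},\qquad x_{t+1}^0=\min\{1,Ly_t\}.$$
The minor kernel will not depend on $(x,x^0,\mu)$, so we may take $L_x=L_p=0$ and $L_{p^0}=L$. In the finite system, induction on $j$ gives
$$y_{t+j}\ge\min\{1,L^jw(\mu_t^N)\}.\tag{10}$$

**First model.** Let $\mathcal U^0$ be a singleton, $p\equiv\mu_0=\lambda$, $w=W_1(\cdot,\lambda)$ and $r=-y$. Then $J_\tau^*=0$. By (9) and (10),
$$J_\tau^{N*}\le-\omega_\tau(M_N/2)/12\le-\omega_\tau(M_N)/24.$$

**Second model.** One endpoint $\bar x$ of a diameter satisfies $W_1(\lambda,\delta_{\bar x})\ge1/2$. Take $\mu_0=\delta_{\bar x}$ and $\mathcal U^0=\{0,1\}$. Let $p=\lambda$ if $u^0=1$, and $p=\delta_{\bar x}$ otherwise. For small $\eta>0$, put
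$$w=\min\{W_1(\cdot,\lambda),W_1(\cdot,\delta_{\bar x})\},\qquad r=-(1-\eta)y-\eta(1-u^0).$$
The functions $V_k$ depend on $\mu$ only through $w(\mu)$. In the MDP, both actions lead to $w=0$ and to the same next major state. Hence $\sigma^*$ always plays $u^0=1$.

In the finite system, always playing $u^0=0$ earns $-\eta\Gamma_\tau$. Under $\sigma^*$, the measure $\mu_1^N$ is distributed as $\lambda^N$, and $w(\lambda^N)=W$ on the second event in (9). By (10),
$$J_\tau^N(\sigma^*)\le-(1-\eta)\,\gamma\,\omega_{\tau-1}(M_N)/48.$$
Taking $\eta$ sufficiently small proves the claim. ∎

## I Proof of Theorem 4

Each minor agent receives a random address and a random label. The agents are rewarded for passing a randomized test that their labels are the values of one polynomial at their addresses. A finite population can pass by interpolation, while the limiting population usually fails.

**Spaces.** For $m\ge2$, put $n=m^2$ and choose a prime $q\in[16m^3,32m^3]$. Let $S=\{1,\dots,m\}\subset\mathbb F_q$, and let $\mathcal Q$ be the set of univariate polynomials over $\mathbb F_q$ of degree below $m$. Define the blocks
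$$\mathcal X_m=S^n\times\mathcal Q,\qquad\mathcal U_m=\mathcal Q,\qquad\mathcal X_m^0=\{0,\dots,n+1\}\times\mathbb F_q,\qquad\mathcal U_m^0=\mathbb F_q.$$
The first is the largest. Put $K_m=\sum_{j=2}^m|\mathcal X_j|$ and $\epsilon_m=K_m^{-1/D}$, and note that $\log K_m\sim m^2\log m$.

Each of the four spaces is the disjoint union of its blocks and one point $*$. Set $|v|=\epsilon_m$ for $v$ in block $m$, and $|*|=0$. For $v\ne v'$, let $d(v,v')=\max\{|v|,|v'|\}$. This defines a compact metric space. The point $*$ and the blocks with $\epsilon_m>\varepsilon$ form an $\varepsilon$-net of size at most $1+\varepsilon^{-D}$, so the dimension is at most $D$.

**Dynamics and reward.** Minor agents start at $x_*=*$. The major agent starts at $(0,0)\in\mathcal X_m^0$ with probability $2^{1-m}$. While its state is $(t,w)\in\mathcal X_m^0$, every other argument outside block $m$ is treated as $*$, and the transitions are as follows.

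- If $t\le n$, the major state moves to $(t+1,w')$, with $w'$ uniform in $\mathbb F_q$.
- If $t=0$, each minor state is redrawn as $(a,P)$. The address $a$ is uniform in $S^n$, and the label $P$ is an independent uniform constant polynomial.
- If $1\le t\le n$, a minor agent at $(a,P)$ that plays $P'\in\mathcal Q$ with $P'(a_t)=P(w)$ moves to $(a,P')$. In every other case it moves to $*$.
- If $t=n+1$, all agents move to $*$.

When the major state is $*$, all agents move to $*$. The reward is $r(x^0,u^0,\mu)=\int\kappa(x^0,u^0,x)\,\mu(\mathrm dx)$. Here $\kappa=\epsilon_m$ if $x^0=(n+1,w)$, $x=(a,P)$ and $u^0=P(w)$ all lie in block $m$, and $\kappa=0$ otherwise.

The maps $p,p^0,\kappa$ are $1$-Lipschitz in each argument. To see this, note that at major state $x^0$, the kernels are supported on $\{v:|v|\le|x^0|\}$, and $0\le\kappa\le|x^0|$. Changing $x^0$ to $y^0$ thus has effect at most $d(x^0,y^0)$. Now fix $x^0$ in block $m$ and change another argument. This has no effect unless its old or new value lies in block $m$. In that case, the two values are at distance at least $\epsilon_m$, and the effect is at most $\epsilon_m$.

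Assumptions 1 and 2 therefore hold with $\mathcal F=\{\kappa(x^0,u^0,\cdot)\}$ and $L_x=L_p=L_{p^0}=1$.

The block is observed at time zero, so we may compare the optimal values block by block. In each block, the finite value is at least the limiting value. Indeed, a controller can compute $\mu_t$, $h_t$ and $u_t^0$ under an optimal M3FC policy from the major states, and let the minor agents sample from $h_t(\mathrm du\mid x)$. Since the kernels ignore the MF, each minor state has law $\mu_t$ given the major history. Linearity of $r$ then gives the same expected reward.

We now fix a block with $m^n\ge2N$ and write the major state at time $t$ as $(t,w_t)$.

**The finite system.** Each agent's address is unique with probability at least $1-(N-1)/m^n\ge1/2$. At time one, the controller uses Lagrange interpolation on $S^n$ to choose a polynomial $\theta$ in $n$ variables, of degree below $m$ in each. It takes the correct label as its value at every unique address. At time $t=1,\dots,n$, an agent with unique address $a$ plays
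$$P'(\cdot)=\theta(w_2,\dots,w_t,\ \cdot\ ,a_{t+1},\dots,a_n).$$
At $t=1$, the test holds because $\theta(a)$ is the label. At later times, both sides of the test equal $\theta(w_2,\dots,w_t,a_t,\dots,a_n)$. At time $n+1$, all these agents have $P(w_{n+1})=\theta(w_2,\dots,w_{n+1})$, and the major agent plays this value. The expected return is at least $\gamma^{n+1}\epsilon_m/2$.

**The limiting system.** Fix any M3FC policy. For $1\le t\le n+1$, $b\in S^{n-t+1}$ and $y\in\mathbb F_q$, define
$$\beta_t(b,y)=\mu_t\{(a,P):(a_t,\dots,a_n)=b,\ P(w_t)=y\},\qquad c_t=m^{n-t+1}\sum_{b,y}\beta_t(b,y)^2.$$
Addresses and labels are independent and uniform, so $c_1=1/q$.

Fix $t\le n$. For $j\in S$ and $b\in S^{n-t}$, let $\nu(j,b,P)$ be the $\mu_{t+1}$-mass of states with $(a_t,\dots,a_n)=(j,b)$ and polynomial $P$. Put $\nu(b,P)=\sum_j\nu(j,b,P)$. Only agents that pass the test remain in the block, and addresses never change. Hence
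$$\sum_{P:\,P(j)=y}\nu(j,b,P)\le\beta_t((j,b),y),\qquad\sum_P\nu(b,P)\le m^{-(n-t)}.\tag{11}$$

The masses $\nu$ are determined before the uniform variable $w_{t+1}$ is drawn. Two distinct polynomials in $\mathcal Q$ agree at $w_{t+1}$ with probability at most $(m-1)/q$. Expanding the squares in $c_{t+1}$, the second bound in (11) gives
$$\mathbb E[c_{t+1}\mid\text{past}]\le m^{n-t}\sum_{b,P}\nu(b,P)^2+\frac{m-1}q.$$
By the Cauchy–Schwarz inequality and the first bound in (11),
$$m^{n-t}\sum_{b,P}\nu(b,P)^2\le m^{n-t+1}\sum_{j,b,P}\nu(j,b,P)^2\le c_t.$$
It follows that
$$\mathbb Ec_{n+1}\le\frac{1+n(m-1)}q\le\frac{m^3}q\le\frac1{16}.$$
Whatever the major agent plays, the final reward is at most $\epsilon_m\sqrt{c_{n+1}}$. The expected return is therefore at most $\gamma^{n+1}\epsilon_m/4$.

**Conclusion.** Given $N$, take the least $m\ge2$ with $m^{m^2}\ge2N$. Then $m^2\log m\sim\log N$, so $\epsilon_m=N^{-1/D+o(1)}$ and $m^2=o(\log N)$. All other blocks contribute nonnegatively to the gap, and hence
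$$J_\infty^{N*}-J_\infty^*\ge2^{1-m}\,\gamma^{m^2+1}\,\frac{\epsilon_m}4=N^{-1/D-o(1)}.\qquad∎$$
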